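# Maximum Likelihood for a Gaussian Tree with Hidden Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian models in which $n$ observed variables form a tree of unknown shape once $k$ hidden factors are conditioned on. For fixed $k$ and $\varepsilon$, we give a polynomial-time algorithm whose KL divergence is at most $1+\varepsilon$ times the optimum, plus at most $k/2+\varepsilon$ nats. On well-specified data the error is at most $\varepsilon$. The algorithm uses only $k$ factors and $O(n\log n)$ samples, and it needs no identifiability or incoherence assumption. We also show that the ratio $1+n^{-\gamma}$ is NP-hard to reach for every $\gamma>0$, even with one factor and an additive slack of $n^{1-\gamma}$.

## 1 Introduction

Trees are among the few graphical models whose structure can be learned exactly: the most likely tree is a maximum spanning tree (Chow and Liu, 1968). A single unobserved common cause, however, can make every pair of variables conditionally dependent. Liu and Willsky (2013) therefore added $k$ hidden nodes that may connect to everything. Their latent Chow–Liu algorithm improves the likelihood monotonically but has no global guarantee. To our knowledge, it has remained open whether any efficient algorithm has one. Two difficulties stand in the way: (1) there are exponentially many trees, and the problem is nonconvex for each of them; (2) a factor and a tree can imitate each other, so neither is identifiable in general.

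Let $C\succ0$ be the covariance of the data. Let $\mathcal K$ be the set of positive definite $n\times n$ matrices whose off-diagonal support is a forest. The maximum likelihood problem is
$$
\mathrm{OPT}=\inf_{K\in\mathcal K,\ U\in\mathbb R^{n\times k}}D(C\,\|\,K^{-1}+UU^\top),\tag{1}
$$
where $D(C\|\Sigma)=\operatorname{tr}(\Sigma^{-1}C)-\log\det(\Sigma^{-1}C)-n$ is twice the KL divergence between the centered Gaussians. The matrix $K$ is the precision of the tree, and $U$ holds the factor loadings.

We prove the following results:

- problem (1) has an asymptotic polynomial-time approximation scheme for every fixed $k$, with a dimension-free additive term that can be made arbitrarily small as $\mathrm{OPT}\to0$;
- the same guarantee holds when the algorithm sees only $O(n\log n)$ samples;
- no fully polynomial scheme of this kind exists unless P = NP, even for $k=1$.

Section 2 reviews earlier work, and Section 3 introduces a variational form of (1). Section 4 states the results, and Section 5 discusses what remains open. Appendix A contains the proofs.

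## 2 Related Works

*Graphical Models with Hidden Variables.* Liu and Willsky (2013) solve the likelihood problem exactly when the $k$ extra nodes are observed, and use alternating minimization when they are hidden. Chandrasekaran et al. (2012) recover a sparse graph and a low-rank term by convex programming, under identifiability conditions. We make no such assumptions and aim at the likelihood, not at the parameters. Trees are a natural boundary, since learning graphs of treewidth two is NP-hard even without hidden variables (Srebro, 2001). For binary data on a *given* tree, Foroughmand-Araabi and Goliaei (2026) obtain an approximation scheme and limits to fully polynomial approximation.

*Factor Analysis.* Requiring $K$ to be diagonal gives factor analysis. Khamaru and Mazumder (2018) compute stationary points of its likelihood. For fixed rank, Tunçel et al. (2022) find exact decompositions, and Musco et al. (2021) obtain relative error in the Frobenius norm. In these works the sparsity pattern is known in advance. Like Razenshteyn et al. (2016) and Tunçel et al. (2022), we reduce to polynomial inequalities in few variables.

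*Linear Autoencoders and Pinning.* The optimal encoder of a linear variational autoencoder is obtained by thresholding a spectrum (Lucas et al., 2019; Wang and Ziyin, 2022). We use this solution with the encoder confined to a subspace. Conditioning on a few coordinates to remove global correlation is known as pinning (Montanari, 2008; Raghavendra and Tan, 2012). Our version compares two different trees, and it relies on the ordering lemma of Daskalakis and Pan (2017).

## 3 Problem Setting

Assume $1\le k<n$, and call a matrix of the form $K^{-1}+UU^\top$ in (1) a *model*. Write $h(u)=u-1-\log u$, and let $\lambda_1(K)\ge\dots\ge\lambda_n(K)$ be the eigenvalues of $CK$. For fixed $K$, the substitution $x\mapsto K^{1/2}x$ turns (1) into probabilistic PCA with unit noise. Its known solution (Tipping and Bishop, 1999; Khamaru and Mazumder, 2018, Proposition 2) gives
$$
F(K):=\min_UD(C\|K^{-1}+UU^\top)=\sum_{j=1}^nh(\lambda_j)-\sum_{j=1}^kh(\max\{1,\lambda_j\}).\tag{2}
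$$

Now attach a noisy linear encoder $z=W^\top x+\mathcal N(0,I_k)$ to $x\sim\mathcal N(0,C)$, where $W\in\mathbb R^{n\times k}$. Define
$$
R_W:=\operatorname{Cov}(x\mid z)=(C^{-1}+WW^\top)^{-1},\qquad L(K,W):=D(R_W\|K^{-1}).
$$
For a fixed encoder, the best tree is easy to find. If $R\succ0$ has correlations $\rho_{ij}$ and $\mathcal T$ is a forest, the Chow–Liu formula reads
$$
\min_{K\text{ supported on }\mathcal T}D(R\|K^{-1})=\sum_i\log R_{ii}+\sum_{ij\in\mathcal T}\log(1-\rho_{ij}^2)-\log\det R.\tag{3}
$$
The minimizing $K^{-1}$ agrees with $R$ on the diagonal and on the edges.

**Notation.** We write $\Omega=C^{-1}$ and $u_+=\max\{u,0\}$. Let $\nu(K)$ be the sum of the $k$ largest values of $(1-\lambda_j(K))_+$. Since $h(1-u)\ge u^2/2$ on $[0,1)$,
$$
\nu(K)\le\min\{k,\sqrt{2kF(K)}\}.\tag{4}
$$
The algorithm receives a rational matrix $\hat C\succ0$ of bit length $\ell$, which is either $C$ or an estimate of it. A hat marks any quantity computed with $\hat C$ in place of $C$.

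## 4 Main Results

### 4.1 General Result

By (3), it suffices to find a good encoder. The first proposition says when a subspace contains one.

**Proposition 1.** *For every $K\succ0$, $F(K)=\min_WL(K,W)$. Moreover, let $V\subseteq\mathbb R^n$ be a subspace and let $\theta\ge0$. Suppose that $x^\top Kx\le(1+\theta)\,x^\top\Omega x$ for all $x\perp V$. Then some $W$ with columns in $V$ satisfies*
$$
L(K,W)\le F(K)+k\theta+\nu(K).
$$

*Proof sketch.* Threshold the spectrum of $K$ compressed to $V$. A trace identity bounds how much the leading eigenvalues lose under the compression. $\square$

We want to apply this to the optimal tree, which is unknown. The second proposition lets any other tree stand in for it.

**Proposition 2.** *Let $A,B\in\mathcal K$, let $t\ge1+\max\{F(A),F(B)\}$, and let $0<\delta\le1$. There is a set $S$ of at most $10^7k^2/\delta^4$ coordinates such that*
$$
x^\top Ax\le(1+\delta)\,x^\top Bx+\delta t\,x^\top\Omega x\qquad\text{whenever }x_S=0.
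$$

*Proof sketch.* Deleting $O(k)$ vertices makes $A$ and $B$ comparable up to a factor $e^{O(t)}$. A determinant inequality then shows that their Cholesky factors, taken in a common order, are close on average. The rows of the difference are sparse, and pinning a small sample of them controls all the others. $\square$

The two forests may have different edges, and the factors may be arbitrarily strong. The size of $S$ depends on neither $n$ nor $t$, so even a very poor $B$ carries useful information about $A$.

### 4.2 Approximation with a Known Covariance

Fix $0<\varepsilon\le1$, and let $\delta$ be a rational number of order $\varepsilon/k^2$, with a sufficiently small absolute constant. Set $q=k+\lceil4/\delta^2\rceil$.

**Algorithm.** Start from $B=\operatorname{diag}(\hat C)^{-1}$ and repeat the following steps $\Theta(\log(\ell/\delta))$ times.

1. From the leading eigenvectors of $\hat CB$, compute $Y\in\mathbb Q^{n\times q}$ with $B\preceq(\hat\lambda_{q+1}(B)+\delta)\hat\Omega+YY^\top$. Here $\hat\lambda_{q+1}=0$ if $q\ge n$.
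2. For each $S$ with $|S|\le10^7k^2/\delta^4$, let $V_S$ be the span of the columns of $Y$ and the coordinate vectors $e_j$, $j\in S$. Minimize $\hat L(K,W)$ to within $\delta$, over all $K\in\mathcal K$, all such $S$, and all $W$ with columns in $V_S$.
3. Round $K$ to a fixed precision, raising $\hat F(K)$ by at most $\delta$, and take it as the new $B$.

Return $B^{-1}+UU^\top$, where $U$ attains $\hat F(B)$ to within $\delta$.

**Theorem 1.** *On input $\hat C=C$, the algorithm runs deterministically in time $\ell^{\operatorname{poly}(k/\varepsilon)}$ and returns a model $\Sigma$ with*
$$
D(C\|\Sigma)\le(1+\varepsilon)\,\mathrm{OPT}+\min\{k,\sqrt{2k\,\mathrm{OPT}}\}+\varepsilon.\tag{5}
$$

The running time is polynomial in the bit length, so exponentially ill-conditioned inputs are allowed.

### 4.3 Approximation from Samples

Estimating an unrestricted covariance to constant KL error takes order $n^2$ samples. The algorithm needs far fewer.

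**Theorem 2.** *Let $C\succ0$ be arbitrary, and draw $N\ge c_0k^5\varepsilon^{-2}\,n\log n$ samples from $\mathcal N(0,C)$, where $c_0$ is an absolute constant. With probability at least $1-e^{-n}$, the algorithm applied to a sufficiently fine rounding of the sample covariance returns a model satisfying (5).*

The running time is as in Theorem 1. Both sides of (5) refer to the true covariance.

### 4.4 Hardness

**Theorem 3.** *Let $k=1$ and $0<\gamma<1$. It is NP-hard to find a model $\Sigma$ with*
$$
D(C\|\Sigma)\le(1+n^{-\gamma})\,\mathrm{OPT}+n^{1-\gamma}.
$$

### 4.5 Implications

**The complexity of the problem.** If $\mathrm{OPT}\ge k/\varepsilon$, then (5) is a $(1+3\varepsilon)$-approximation. Unless P = NP, Theorem 3 rules out both dropping the term $\varepsilon\,\mathrm{OPT}$ and achieving (5) in time polynomial in $1/\varepsilon$.

**Learning without identifiability.** If the data come from a model, then $\mathrm{OPT}=0$. Theorem 2 then returns a forest and $k$ factors within divergence $\varepsilon$ of the truth, even when the true forest cannot be recovered.

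## 5 Outlook

We have shown that a fixed number of hidden factors makes exact tree learning intractable but leaves it approximable. Our bound falls short of a purely multiplicative one. The middle term of (5) matters when $\mathrm{OPT}$ lies roughly between $\varepsilon^2/k$ and $k/\varepsilon$, and we do not know whether it is necessary. It is also open whether well-specified data can be learned in time polynomial in $1/\varepsilon$. Finally, the exponent in our running time is large, and a practical method would need to choose $S$ without enumeration.

## A Proofs

### A.1 Proof of Proposition 1

The matrix $C-R_W$ is positive semidefinite of rank at most $k$. Adding independent noise with this covariance to both distributions cannot increase their divergence. Hence
$$
F(K)\le D(C\|K^{-1}+C-R_W)\le L(K,W).
$$

Replace $K,W,V$ by $C^{1/2}KC^{1/2},\ C^{1/2}W,\ C^{1/2}V$, so that $C=I$. Then
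$$
L(K,W)=\operatorname{tr}\big(K(I+WW^\top)^{-1}\big)+\log\det(I+WW^\top)-\log\det K-n.
$$
Let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of the compression of $K$ to $V$, padded with zeros, and let $u_j\in V$ be orthonormal eigenvectors. Give $W$ the columns $\sqrt{(\alpha_j-1)_+}\,u_j$ for $j\le k$. Substitution yields
$$
L(K,W)=\sum_jh(\lambda_j)-\sum_{j\le k}h(\max\{1,\alpha_j\}).
$$
For $V=\mathbb R^n$ this equals $F(K)$, which proves the first claim. In general $\alpha_j\le\lambda_j$, and $h$ is $1$-Lipschitz on $[1,\infty)$. Therefore
$$
L(K,W)-F(K)\le\sum_{j\le k}(\lambda_j-1)_+-\sum_{j\le k}(\alpha_j-1)_+.\tag{6}
$$

We bound (6) by the argument behind Aronszajn's eigenvalue inequality. Let $\mathcal E$ be spanned by the eigenvectors of $K$ with $j\le k$ and $\lambda_j>1$. Let $V_1$ and $V_2$ be its projections onto $V$ and $V^\perp$. Let $\mathcal E'$ be the orthogonal complement of $\mathcal E$ in $V_1\oplus V_2$. All four spaces have dimension at most $k$. Computing the trace of $K-I$ on $V_1\oplus V_2$ in two ways gives
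$$
\sum_{j\le k}(\lambda_j-1)_+=\operatorname{tr}_{V_1}(K-I)+\operatorname{tr}_{V_2}(K-I)-\operatorname{tr}_{\mathcal E'}(K-I)\le\sum_{j\le k}(\alpha_j-1)_++k\theta+\nu(K).\qquad\square
$$

### A.2 A Common Order for Two Forests

The following is the Gaussian form of the ordering lemma of Daskalakis and Pan (2017). We include a proof for completeness.

**Lemma 1.** *For $A,B\in\mathcal K$, the coordinates can be ordered so that $A=P^\top P$ and $B=Q^\top Q$, where $P$ and $Q$ are lower triangular with positive diagonals, and each row of $P-Q$ has at most six nonzero entries.*

*Proof.* Extend both forests to spanning trees, and place the vertices one at a time. A *piece* of a tree is a component of its unplaced vertices. A placed vertex has at most one edge into each piece. We maintain the invariant that every piece has at most two placed neighbors, except for at most one piece, in one of the trees, that has three.

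If the exceptional piece exists, place the median of its three neighbors, which lies inside the piece. Otherwise place a vertex adjacent in the first tree to a placed vertex, or any vertex at the first step. In the tree used for the choice, each new piece has at most two placed neighbors. In the other tree, we split a piece with at most two, so at most one new piece has three. The invariant is preserved.

When a vertex is placed, the neighbors of its piece separate it from all other earlier vertices. By the Markov property, its regression on the earlier variables uses only these neighbors. There are at most $3+2$ of them across the two trees. Take the standardized regression residuals as the rows of $P$ and $Q$. $\square$

### A.3 Proof of Proposition 2

Let $K\in\{A,B\}$. Combining (2) with $h(\lambda)\ge-1-\log\lambda$ and $2h(\lambda)\ge(\lambda-2)_+$ gives
$$
\Omega\preceq e^tK,\qquad K\preceq2\Omega+\Gamma_K+X_K.\tag{7}
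$$
Here $\Gamma_K$ is the spectral part of $K$ belonging to $\lambda_1,\dots,\lambda_k$, so it has rank $k$ and $0\preceq\Gamma_K\preceq K$. The matrix $X_K\succeq0$ carries the values $(\lambda_j-2)_+$ for $j>k$, so $\operatorname{tr}(CX_K)\le2(t-1)$. In particular,
$$
A\preceq2t\Omega+\Gamma_A\preceq e^{2t}B+\Gamma_A.\tag{8}
$$

**Step 1: a crude comparison.** Rooting the forest of $A$ writes $x^\top Ax$ as a sum of squares of linear forms, each in at most two coordinates. For vectors $x_1,x_2,\dots$ with disjoint supports, it follows that
$$
\Big(\sum_ix_i\Big)^{\!\top}A\Big(\sum_ix_i\Big)\le2\sum_ix_i^\top Ax_i.\tag{9}
$$

Call a subtree of the forest of $B$ *bad* if it supports a vector $x$ with $x^\top Ax>2e^{2t}x^\top Bx$. Suppose there are $m\ge1$ disjoint bad subtrees, with witnesses normalized by $x_i^\top Ax_i=1$. By (8), $x_i^\top\Gamma_Ax_i>1/2$. The matrix $(x_i^\top\Gamma_Ax_j)_{ij}$ has rank at most $k$. It is at most $2I$, by (9) and $\Gamma_A\preceq A$. Taking its trace gives $m<4k$.

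Consequently, fewer than $4k$ vertices meet all bad subtrees. To see this, root the forest and choose a bad subtree whose top vertex is deepest. Every bad subtree that meets it contains this vertex. Select the vertex, discard the bad subtrees containing it, and repeat. The chosen subtrees are disjoint, so there are fewer than $4k$ rounds.

Let $x$ vanish on the selected vertices, and split it over the remaining components of the forest of $B$. None of these is bad, and the parts are $B$-orthogonal. Thus (9) gives $x^\top Ax\le4e^{2t}x^\top Bx$. Repeating the argument with $A$ and $B$ exchanged, we obtain a set $S_1$ with $|S_1|\le8k$ such that
$$
e^{-4t}B'\preceq A'\preceq e^{4t}B'.\tag{10}
$$
A prime denotes the principal submatrix outside $S_1$.

**Step 2: a determinant bound.** Let $M=(A'+B')/2$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $B'^{-1}A'$. Twice the Bhattacharyya distance between the two Gaussians is
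$$
\beta:=\log\frac{\det M}{\sqrt{\det A'\det B'}}=\sum_i\log\cosh\big(\tfrac12\log\mu_i\big).
$$
We claim that $\beta\le12kt$.

Put $a_j=(\log\lambda_{k+j}(A))_+$ and $b_j=(-\log\lambda_{n+1-j}(B))_+$. We have $A\preceq e^{a_j}\Omega$ on a subspace of codimension $k+j-1$, and $\Omega\preceq e^{b_j}B$ on one of codimension $j-1$. By the min–max principle,
$$
\mu_{k+2j}\le\mu_{k+2j-1}\le e^{a_j+b_j}
$$
whenever the indices exist.

The function $\log\cosh$ is convex, and $\log\cosh u\le2h(e^u)$ for all real $u$, as one checks by differentiating. The terms of $\beta$ with $i>k$ and $\mu_i>1$ therefore sum to at most
$$
\sum_j(\log\cosh a_j+\log\cosh b_j)\le2F(A)+2F(B)\le4t.
$$
By (10), each term with $i\le k$ is at most $2t$. Exchanging $A$ and $B$ bounds the terms with $\mu_i<1$ in the same way. Hence $\beta\le2(4t+2kt)\le12kt$.

**Step 3: sparse differences.** Both $A'$ and $B'$ are supported on forests. Take $P,Q$ from Lemma 1, and put
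$$
\Delta=\tfrac14(P-Q)^\top(P-Q)=\sum_id_id_i^\top,
$$
where each $d_i$ has at most six nonzero entries. Then $M-\Delta=\frac14(P+Q)^\top(P+Q)\succ0$. Since $P+Q$ is triangular,
$$
\det(M-\Delta)=\prod_i\Big(\frac{P_{ii}+Q_{ii}}2\Big)^2\ge\prod_iP_{ii}Q_{ii}=\sqrt{\det A'\det B'}.
$$
It follows that
$$
\operatorname{tr}(M^{-1}\Delta)\le-\log\det(I-M^{-1}\Delta)\le\beta.
$$

Let $G=M+t\Omega'$. To bound $\tau:=\operatorname{tr}(G^{-1}\Delta)$, choose a basis in which $\Omega'=I$ and $M$ is diagonal with entries $\kappa_1\ge\kappa_2\ge\cdots$. The numbers $\Delta_{jj}/\kappa_j$ lie in $[0,1]$ and sum to at most $\beta$. Equation (7) and Weyl's inequality give $\sum_{j>2k}(\kappa_j-2)_+\le2t$. Also,
$$
\frac{\kappa}{\kappa+t}\le\frac2t+\min\Big\{1,\frac{(\kappa-2)_+}t\Big\}.
$$
Together these give
$$
\tau=\sum_j\frac{\Delta_{jj}}{\kappa_j}\cdot\frac{\kappa_j}{\kappa_j+t}\le\frac{2\beta}t+2k+2\le28k.
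$$

**Step 4: sampling.** If $\tau=0$, then $A'=B'$ and we are done. Otherwise we use Maurey's sampling argument. Put $g_i=G^{-1/2}d_i$, and draw $m=\lceil(1008k/\delta^2)^2\rceil$ independent indices with probabilities $\|g_i\|^2/\tau$.

The matrix $\tau g_ig_i^\top/\|g_i\|^2$ has mean $G^{-1/2}\Delta G^{-1/2}$ and Frobenius norm $\tau$. For some outcome, the sample average is therefore within $\tau/\sqrt m\le\delta^2/36$ of the mean in Frobenius norm. Let $S$ consist of $S_1$ and the supports of the sampled $d_i$. Then $|S|\le8k+6m\le10^7k^2/\delta^4$.

If $x_S=0$, the sampled forms $d_i^\top x$ all vanish, so $x^\top\Delta x\le(\delta^2/36)\,x^\top Gx$. Hence
$$
x^\top(A-B)x=\langle(P-Q)x,(P+Q)x\rangle\le4\sqrt{x^\top\Delta x}\sqrt{x^\top Gx}\le\frac\delta3\,x^\top(A+B+2t\Omega)x.
$$
Rearranging and using $\delta\le1$ proves the proposition. $\square$

### A.4 Running Time

We use the following result of Basu et al. (1996). Consider $m$ integer polynomials of degree at most $d$ in $v$ variables, with coefficients of $b$ bits. In time $(md)^{O(v)}\operatorname{poly}(b)$, one can list their realizable sign vectors and find a rational point for each realizable strict sign vector.

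Step 1 of the algorithm and the final computation of $U$ are approximate symmetric eigendecompositions. They take polynomial time.

For Step 2, fix $S$. The matrix $W$ is a linear function of $v=k(q+|S|)=\operatorname{poly}(k/\varepsilon)$ real variables. By the Woodbury identity, the entries of $\hat R_W$ are rational functions of degree $O(k)$, with the positive denominator $\det(I+W^\top\hat CW)$.

By (3), an optimal tree for $W$ is determined by the order of the numbers $\rho_{ij}^2$. This order is determined by the signs of $O(n^4)$ polynomials of degree $O(k)$. We can thus list $n^{O(v)}$ trees that include an optimal one for every $W$.

For each listed tree, the exponential of (3) is a rational function of degree $O(nk)$ with positive denominator. It is at least $1$ everywhere, and at most $2^{\operatorname{poly}(\ell)}$ at $W=0$. Test whether it falls strictly below each of the thresholds $(1+\delta)^j$ in this range. This gives a rational $W$ that is optimal for that tree to within $\delta$. The best candidate over all trees and all $S$ implements Step 2.

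Step 3 keeps the bit length from growing across rounds. The selected $K$ satisfies
$$
\hat F(K)\le D(\hat C\|\operatorname{diag}\hat C)+\delta\le\operatorname{poly}(\ell).
$$
Its best model $K^{-1}+UU^\top$ therefore has all eigenvalues between $2^{-\operatorname{poly}(\ell)}$ and $2^{\operatorname{poly}(\ell)}$.

Each nonzero entry of $K^{-1}$ is a product of two standard deviations and the edge correlations along a path. Round the standard deviations up, and the edge correlations toward zero, to multiples of $2^{-b}$. The result is again a positive definite forest covariance, and each entry moves by at most $2^{\operatorname{poly}(\ell)-b}$. Keeping $U$ fixed shows that $\hat F$ rises by at most $\delta$ for some $b=\operatorname{poly}(\ell,\log(1/\delta))$ that does not depend on the round. The total time is $\ell^{\operatorname{poly}(k/\varepsilon)}$.

### A.5 Proof of Theorems 1 and 2

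Put $Z=C^{-1/2}\hat CC^{-1/2}-I$ and $E_\Sigma=C^{1/2}\Sigma^{-1}C^{1/2}-I$. Call $\hat C$ *$\delta$-accurate* if
$$
\|Z\|_{\rm op}\le\delta\qquad\text{and}\qquad|\operatorname{tr}(E_\Sigma Z)|\le\delta\|E_\Sigma\|_F\quad\text{for every model }\Sigma.
$$
The input $\hat C=C$ is trivially accurate. Both theorems thus follow from Section A.4 and the next two lemmas.

**Lemma 2.** *If $\hat C$ is $\delta$-accurate, the output of the algorithm satisfies (5).*

*Proof.* We may assume $\delta\le1/8$. For $u>-1$,
$$
h(1+u)\ge\tfrac14\min\{u^2,|u|\}.\tag{11}
$$
Since $y\mapsto\min\{y,\sqrt y\}$ is subadditive, (11) implies $\|E_\Sigma\|_F\le4(1+D(C\|\Sigma))$. Direct expansion gives
$$
D(\hat C\|\Sigma)-D(\hat C\|C)=D(C\|\Sigma)+\operatorname{tr}(E_\Sigma Z).
$$
Hence every model satisfies
$$
1-4\delta\le\frac{1+D(\hat C\|\Sigma)-D(\hat C\|C)}{1+D(C\|\Sigma)}\le1+4\delta.\tag{12}
$$
Minimizing over $U$ shows that (12) also holds with $\hat F(K)$ and $F(K)$ in place of $D(\hat C\|\Sigma)$ and $D(C\|\Sigma)$.

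Fix any $A\in\mathcal K$. Let $B$ and $B^+$ be consecutive iterates, and put $t=1+F(A)+F(B)$. If $\lambda_{q+1}(B)=1+u>1$, then (2) and (11) give $\min\{u,u^2\}\le4t/(q-k)\le\delta^2t$. In all cases, then, $\lambda_{q+1}(B)\le1+\delta t$.

The bound on $\|Z\|_{\rm op}$ now gives
$$
\hat\lambda_{q+1}(B)\le(1+\delta)(1+\delta t),\qquad\Omega\preceq(1+\delta)\hat\Omega,\qquad\hat\nu(A)\le\nu(A)+k\delta.
$$

Take $S$ from Proposition 2. Every $x\perp V_S$ has $x_S=0$ and $Y^\top x=0$. Therefore
$$
x^\top Ax\le(1+\delta)\big(\hat\lambda_{q+1}(B)+\delta+\delta t\big)\,x^\top\hat\Omega x\le(1+6\delta t)\,x^\top\hat\Omega x.
$$
Apply Proposition 1 to $\hat C$, $A$ and $V_S$. Steps 2 and 3 lose at most $\delta$ each, so
$$
\hat F(B^+)\le\hat F(A)+\nu(A)+9k\delta t.
$$
By (12) and $\nu(A)\le k$, there is $\eta=O(k\delta)$, with an absolute constant, such that
$$
F(B^+)\le F(A)+\nu(A)+\eta\big(1+F(A)+F(B)\big).
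$$

Our choice of $\delta$ makes $\eta\le1/2$. By (12), the initial value of $F(B)$ is at most $\operatorname{poly}(\ell)$. After the prescribed number of rounds, and one more use of (12) for the final $U$,
$$
D(C\|\Sigma)\le F(A)+\nu(A)+O(k\delta)\,(k+F(A))\le(1+\varepsilon)F(A)+\nu(A)+\varepsilon.
$$
Apply (4) and let $F(A)$ decrease to $\mathrm{OPT}$. $\square$

**Lemma 3.** *For some $N_0=O(nk\delta^{-2}\log n)$ and all $N\ge N_0$, the sample covariance is $(\delta/2)$-accurate with probability at least $1-e^{-n}$. Any rounding that moves $Z$ by at most $\delta/2$ in Frobenius norm is then $\delta$-accurate.*

*Proof.* Let $\mathcal P$ be a maximal $(1/n)$-separated subset of the normalized matrices $E_\Sigma/\|E_\Sigma\|_F$ with $E_\Sigma\ne0$. A volume bound gives $\log|\mathcal P|\le n^2\log(3n)$. We first improve this estimate.

A model has precision $K-JJ^\top$ for some $J\in\mathbb R^{n\times k}$. For each of the at most $n^n$ spanning trees, $E_\Sigma$ is thus a quadratic polynomial in $p=n(k+2)$ parameters.

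A random hyperplane through the origin separates two given points of $\mathcal P$ with probability at least $1/(\pi n)$. By a union bound, some $m$ hyperplanes, with $p\le m\le\operatorname{poly}(n)$, give all points of $\mathcal P$ distinct strict sign vectors. By Warren (1968), $m\ge p$ quadratic polynomials in $p$ variables realize at most $(8em/p)^p$ strict sign vectors. Hence
$$
\log|\mathcal P|\le n\log n+p\log(8em/p)=O(nk\log n).
$$

For fixed $E\in\mathcal P$, the quantity $\operatorname{tr}(EZ)$ is an average of $N$ independent centered Gaussian quadratic forms of unit Frobenius norm. Bernstein's inequality gives $\Pr(|\operatorname{tr}(EZ)|>\delta/4)\le2e^{-cN\delta^2}$ for an absolute $c>0$. Take a union bound over $\mathcal P$, and add the standard operator norm bound for Gaussian sample covariances (Vershynin, 2018).

With the stated probability, $\|Z\|_{\rm op}\le\delta/4$ and $|\operatorname{tr}(EZ)|\le\delta/4$ for all $E\in\mathcal P$. Passing from $\mathcal P$ to all models costs at most $\|Z\|_F/n\le\delta/4$. The claim about rounding follows from the triangle inequality. $\square$

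### A.6 Proof of Theorem 3

We reduce from computing the clique number $\omega$ of a graph with $m\ge2$ vertices and edge set $\mathcal G$. Following Nesterov (2003), we use the theorem of Motzkin and Straus (1965) in the form
$$
\max_{\|w\|=1}\sum_{ab\in\mathcal G}w_a^2w_b^2=\tfrac12(1-1/\omega).
$$

**The vectors.** Let $\alpha=1/(3m^2)$. Take a list of $H=\operatorname{poly}(m)$ sign vectors in $\{\pm1\}^m$ whose coordinates are uniform and four-wise independent (Alon et al., 1986). Repeat the list if necessary so that $H\ge10m^2/\alpha^4$. Form a new list $u_1,\dots,u_r$ containing:

- $m$ copies of each sign vector;
- $H$ copies of each of $e_a+e_b$ and $e_a-e_b$, for every edge $ab$;
- $2H(m-\deg a)$ copies of $e_a$, for every vertex $a$.

For a unit vector $w$, the average of $\langle u,w\rangle^4$ over the sign vectors is $3-2\sum_aw_a^4$. Hence
$$
\sum_i\langle u_i,w\rangle^2=3mH,\qquad\sum_i\langle u_i,w\rangle^4=H\Big(3m+12\sum_{ab\in\mathcal G}w_a^2w_b^2\Big).
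$$
Put $v_i=\alpha u_i$, so that $\|v_i\|^2\le m\alpha^2\le0.1$, and define
$$
\Phi=\max_{\|w\|=1}\sum_i-\log(1-\langle v_i,w\rangle^2).
$$
Using $0\le-\log(1-y)-y-y^2/2\le y^3$ on $[0,1/2]$, we get
$$
0\le\Phi-3mH\alpha^2-H\alpha^4\Big(\frac{3m}2+3-\frac3\omega\Big)\le9m^2H\alpha^6=\frac{H\alpha^4}{m^2}.
$$
Different values of $\omega$ thus place $\Phi$ in known intervals that are at least $2H\alpha^4/m^2\ge20$ apart.

**The covariance.** Let $g\sim\mathcal N(0,I_m)$, and create $b$ blocks. Each block has its own independent standard normals $\xi_0,\dots,\xi_r$. Its observed variables are the *hub* $\xi_0$ and the $r$ *leaves*
$$
\xi_0+\langle v_i,g\rangle+\sqrt{1-\|v_i\|^2}\,\xi_i.
$$
The covariance $C$ of these $n=b(r+1)$ variables is rational. It satisfies $C\succeq\operatorname{Cov}(x\mid g)\succeq I/(4r)$ and $\det C\ge0.9^n$.

Joining every leaf to its hub and taking $U=0$ gives $\mathrm{OPT}\le-\log\det C\le n$. We will show that
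$$
-b(\Phi+3)-\operatorname{poly}(r)\le\mathrm{OPT}+\log\det C\le-b\Phi+\log(1+4rn).\tag{13}
$$

**The upper bound.** Let $w$ attain $\Phi$. Put $U=\operatorname{Cov}(x,\langle w,g\rangle)$ and $R=C-UU^\top\succeq I/(4r)$. Data processing and (3), applied to the forest of stars, give $\mathrm{OPT}\le-b\Phi-\log\det R$. Finally, $\det C/\det R=1+U^\top R^{-1}U\le1+4rn$.

**The lower bound.** Fix an encoder $z$ and a rooted forest with parent map $p$. By Proposition 1 and (3), it suffices to bound from below
$$
\sum_j\log\operatorname{Var}(x_j\mid x_{p(j)},z)+\log\frac{\det C}{\det R_W}.\tag{14}
$$
For a root, the parent is omitted.

View random variables as vectors under the covariance inner product, and normalize $z$. Choose a unit vector $w$ such that the component of $z$ in the span of $g$ is a multiple of $\langle w,g\rangle$.

Distinct observed variables span lines at least $45^\circ$ apart. Let $x_*$ be the one closest in angle to the line of $z$. Every other variable is at least $22.5^\circ$ from that line.

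Put $\eta=1/(32r)$. Call a block *good* if every unit vector in $\operatorname{span}(z,x_*)$ has a projection of norm at most $\eta$ onto the span of that block's $\xi$'s. These spans are orthogonal, so at most $2/\eta^2$ blocks are not good. The block of $x_*$ is one of them.

Let $x_j$ lie in a good block. Its best predictor $ax_{p(j)}+cz$ has norm at most $\sqrt2$. Either the parent is $x_*$ and the predictor lies in $\operatorname{span}(z,x_*)$, or $|c|\le\sqrt2/\sin22.5^\circ<4$. In both cases, the projections of the predictor and of $ax_{p(j)}$ onto the block's $\xi$'s differ by at most $4\eta$. There are three cases.

- If $x_j$ is a leaf whose parent is not its hub, its residual has norm at least $\min_a\sqrt{0.9(1+(1-a)^2+a^2)}-4\eta\ge1$.
- If $x_j$ is the hub, its residual has norm at least $\min_a\sqrt{0.9((1-a)^2+a^2)}-4\eta\ge1/2$.
- If $x_j$ is leaf $i$ and its parent is its hub, project the residual onto $\xi_i$ and $g$. Its variance is at least
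$$
\big(\sqrt{1-\|v_i\|^2}-4\eta\big)^2+\|v_i\|^2-\langle v_i,w\rangle^2\ge1-\langle v_i,w\rangle^2-8\eta.
$$

A good block therefore contributes at least $-\Phi-16\eta r-\log4\ge-\Phi-3$ to (14).

Let $\mathcal J$ be the set of variables in the other blocks, so that $|\mathcal J|\le\operatorname{poly}(r)$. Order all variables with parents first. Then
$$
\log\frac{\det C}{\det R_W}=\sum_j\log\frac{\operatorname{Var}(x_j\mid x_{<j})}{\operatorname{Var}(x_j\mid x_{<j},z)},
$$
and every term is nonnegative. Keep only the terms with $j\in\mathcal J$, and use $\operatorname{Var}(x_j\mid x_{p(j)},z)\ge\operatorname{Var}(x_j\mid x_{<j},z)$. The remaining part of (14) is then at least
$$
\sum_{j\in\mathcal J}\log\operatorname{Var}(x_j\mid x_{<j})\ge-|\mathcal J|\log(4r).
$$
This proves (13).

**Conclusion.** Take $b$ to be a sufficiently large polynomial in $r$, with degree depending on $\gamma$. Then $n^{1-\gamma}\le b$, and (13) gives $|\mathrm{OPT}+\log\det C+b\Phi|\le4b$.

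Since $\mathrm{OPT}\le n$, a model as in the theorem has divergence between $\mathrm{OPT}$ and $\mathrm{OPT}+2b$. Evaluating this divergence determines $\Phi$ to within $7$, and hence determines $\omega$. $\square$
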